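# EMPIRICAL LIKELIHOOD, HELLINGER NEIGHBORHOODS, AND SECOND-ORDER ROBUSTNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kitamura, Otsu, and Evdokimov (2013) showed that the minimum Hellinger distance estimator of a moment restriction model has asymptotically minimax mean squared error over shrinking Hellinger neighborhoods. Other efficient estimators tie with it to first order. This paper asks which estimator wins when the tie is broken. We consider a scalar parameter, smooth moment functions with all moments finite under the ideal law, and neighborhoods of given radius $rn^{-\alpha}$, where $r>0$ and $2/5<\alpha<1$. We find the local minimax mean squared error up to $o(n^{-2})$ in the class of all estimators. It is attained by an explicit recentering of trimmed empirical likelihood. No smooth recentering of the trimmed Hellinger estimator attains it, unless a matrix of third moments vanishes. The neighborhoods are what make such a bound possible: if their radius is zero, or $O(n^{-1})$, the second-order local minimax constant is $-\infty$.

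*Keywords:* Empirical Likelihood, Hellinger Distance, Higher-Order Efficiency, Minimax Robustness.

## 1. Introduction

Let $g:\mathcal X\times\Theta\to\mathbb R^m$ be a moment function, with $\Theta\subset\mathbb R^p$. Let $\mathcal P$ be the set of probability measures $P$ on $\mathcal X$ for which

$$\int g(x,\theta)\,dP=0 \tag{1.1}$$

has a solution $\theta(P)\in\Theta$. The object of interest is a scalar $\psi(P)=\tau(\theta(P))$. The iid observations $x_1,\dots,x_n$ come from a law $Q$ that is only known to lie within Hellinger distance $\epsilon$ of $P$, where $H(P,Q)^2=\int(dP^{1/2}-dQ^{1/2})^2$. An estimator $S_n$ is judged by its maximum mean squared error (MSE),

$$R_n(S_n,P)=\sup_{Q:\,H(Q,P)\le\epsilon}\int\{S_n-\psi(P)\}^2\,dQ^{\otimes n}. \tag{1.2}$$

Kitamura, Otsu, and Evdokimov (2013), henceforth KOE, studied a truncated version of this criterion with $\epsilon=r/\sqrt n$, extending the parametric theory of Beran (1977). For Fisher consistent and regular estimators they obtained the asymptotic bound $(1+4r^2)V/n$, where $V$ is the semiparametric variance bound. They also showed that the minimum Hellinger distance estimator (MHDE) attains it. In their Remark 3.7 they note that the MHDE lacks the higher-order properties of empirical likelihood (EL) found by Newey and Smith (2004). This suggests a trade-off, with EL better at the model and the MHDE better on the neighborhood.

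First-order theory cannot tell whether this trade-off exists. Armstrong and Kolesár (2021), building on Andrews, Gentzkow, and Shapiro (2020), observe that optimally weighted GMM has the same first-order sensitivity as the MHDE. Andrews, Li, and Shang (2026) likewise find that efficient estimators remain optimal under unconstrained Kullback–Leibler misspecification. Is the Hellinger estimator, then, the most robust one on Hellinger neighborhoods?

In general it is not. Under the smoothness and moment conditions of Section 2, and for $\epsilon=rn^{-\alpha}$ with $r>0$ and $2/5<\alpha<1$, the estimator

$$\tau(\hat\theta_{EL})-\frac{\hat b}{n}-\Big(\epsilon^2+\frac1{2n}\Big)\hat\chi \tag{1.3}$$

is locally minimax for (1.2) up to $o(n^{-2})$, among all estimators. Here the sample is trimmed, and $\hat b/n$ is the usual bias correction. The quantity $\hat\chi$ estimates the rate at which $V$ changes with $\psi$ in the least favorable direction. The trimmed MHDE generally misses the bound by a term of order $n^{-3/2}$ when $\alpha=1/2$. After the same kind of recentering it misses by an explicit multiple of $n^{-2}$, which does not depend on the radius.

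The existence of the bound is perhaps more surprising than the identity of the winner. Without perturbations, shrinkage toward a point lowers the $n^{-2}$ term of the MSE near that point by any desired amount. Classical higher-order theory deals with this in two ways. One is to compare estimators only after matching or removing their biases, as in Rao (1961), Ghosh and Subramanyam (1974), Pfanzagl and Wefelmeyer (1978), and Newey and Smith (2004). The other is to fix a parameter set, on which the optimal estimator then depends, as in Levit (1980) and Bickel (1981). Under (1.2) neither is needed. The perturbations can cancel the gain from shrinkage, and the criterion itself determines the bias. This holds even for $1/2<\alpha<1$, when no test can distinguish $Q$ from $P$ asymptotically.

The closest earlier work on higher-order robustness that we know is Ruckdeschel (2010a, b). He expands the maximum MSE of location M-estimators over shrinking gross-error neighborhoods and optimizes within that class. Lindsay (1994) and La Vecchia, Ronchetti, and Trojani (2012) study robustness through second-order expansions of particular families of functionals. Our lower bound places no restriction on the estimator.

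## 2. Preliminaries

We write $Qf=\int f\,dQ$ and use subscripts $\theta$ for derivatives. Fix $P_0\in\mathcal P$.

**Assumption 2.1.**

**(i):** *$\Theta$ is compact, and $P_0g(\cdot,\theta)=0$ has a unique solution $\theta_0$, which is interior;*

**(ii):** *$\tau$ and each $g(x,\cdot)$ are infinitely differentiable on an open set containing $\Theta$;*

**(iii):** *there is a function $U\ge1$ with $P_0U^k<\infty$ for all $k$, such that $g$ and each of its $\theta$-derivatives are bounded on that set by $CU(x)^C$, where $C$ may depend on the derivative;*

**(iv):** *at $\theta_0$, $P_0g_\theta$ has rank $p$, $P_0[gg']$ is positive definite, and $\tau_\theta\ne0$;*

**(v):** *the trimming levels $m_n\ge1$ satisfy $m_n=O(n^{1/k})$ and $P_0\{U>m_n\}=O(n^{-k})$ for all $k$.*

Given (iii), condition (v) holds for $m_n=n^{1/k_n}$ when $k_n\to\infty$ slowly enough. No moment condition is imposed on the perturbed law $Q$. As in KOE, we trim by setting the moment function to zero at extreme observations. Formally, an observation with $U(x_i)>m_n$ is replaced by an added point $*$, with $g(*,\cdot)=0$ and $U(*)=1$. The empirical measure of the resulting sample is $P_n$.

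The ideal law will range over

$$\mathcal N_\delta=\{P\in\mathcal P:\ P\ll P_0,\ |dP/dP_0-1|\le\delta\}.$$

For small $\delta$, each $P\in\mathcal N_\delta$ itself satisfies Assumption 2.1. For such $P$, with all functions evaluated at $\theta(P)$, define

$$G=Pg_\theta,\quad \Omega=P[gg'],\quad \Sigma=G'\Omega^{-1}G,\quad L=\Sigma^{-1}G'\Omega^{-1},\quad M=\Omega^{-1}(I-GL),$$

$$\kappa=\Sigma^{-1}\tau_\theta,\quad \mu=L'\tau_\theta,\quad \phi=-\mu'g,\quad V=\sigma^2=P\phi^2,\quad K=P[\phi gg'].$$

Thus $\phi$ is the efficient influence function, and $V$ is the $B^*$ of KOE.

For $\gamma\in\mathbb R$, let $\rho_\gamma(0)=0$ and $-\rho_\gamma'(v)=(1+\gamma v)^{1/\gamma}$ on $\{1+\gamma v>0\}$, read as $e^v$ when $\gamma=0$. The Cressie–Read estimators are

$$\hat\theta_\gamma=\arg\min_{\theta\in\Theta}\ \sup_\lambda\ P_n\rho_\gamma(\lambda'g(\cdot,\theta)),\qquad \hat\tau_\gamma=\tau(\hat\theta_\gamma),$$

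where $\lambda$ ranges over the values for which the summands are defined. The values $\gamma=-1,-1/2,0$ give EL, the MHDE and exponential tilting.

**Definition 2.1.** *A function $\Psi(x,\beta)$ is **tame** if it is infinitely differentiable in $\beta$ on a fixed neighborhood of a point $\beta_0$, and it and each of its $\beta$-derivatives are bounded there by some $CU(x)^C$. Suppose also that $P_0\Psi(\cdot,\beta_0)=0$ and that $P_0\Psi_\beta(\cdot,\beta_0)$ is square and nonsingular. Let $\beta(Q)$ be the root of $Q\Psi(\cdot,\beta)=0$ nearest to $\beta_0$. A coordinate of $\beta(Q)$ is called a **smooth functional**.*

By stacking equations, smooth functions of smooth functionals are smooth functionals. So is $Qf(\cdot,\beta(Q))$ for tame $f$. A smooth functional $A$ has a von Mises expansion (Lemma A.1),

$$A(Q')=A(Q)+\int\dot A_Q\,dQ'+\frac12\iint\ddot A_Q\,dQ'dQ'+\cdots,$$

where $\ddot A_Q$ is symmetric and both kernels are centered under $Q$ in each argument. We drop the subscript when $Q=P$.

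Let $w_\gamma$ be a smooth, compactly supported function equal to $-\rho_\gamma'$ near zero. The equations

$$Q[w_\gamma(\lambda'g)\,g]=0,\qquad Q[w_\gamma(\lambda'g)\,g_\theta'\lambda]=0 \tag{2.1}$$

satisfy Definition 2.1 at $(\theta,\lambda)=(\theta_0,0)$. Let $T_\gamma(Q)$ be the value of $\tau$ at their root, and put $V_\gamma(Q)=Q\dot T_{\gamma,Q}^2$. Both are smooth functionals. Lemma A.2 shows that $\hat\tau_\gamma=T_\gamma(P_n)$ outside a negligible event.

**Lemma 2.1.** *Suppose that Assumption 2.1 holds and that $P\in\mathcal N_\delta$ with $\delta$ small.*

**(i):** *$T_\gamma(P)=\psi(P)$, $\dot T_\gamma=\phi$, and*
$$\ddot T_\gamma(x,y)=\ddot T_{-1}(x,y)-(1+\gamma)\,g(x)'MKMg(y).$$
*The influence function $\dot V$ of $V_\gamma$ at $P$ does not depend on $\gamma$.*

**(ii):** *$\ddot T_{-1}(x,y)=k_1(x)'k_2(y)+k_2(x)'k_1(y)$, where the vectors $k_1,k_2$ are centered, are bounded by $CU^C$, and satisfy $MP[gk_2']=0$.*

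**(iii):** *The quantities $b_\gamma=\frac12\int\ddot T_\gamma(x,x)\,dP$ and $\chi=P[\dot V\phi]/V$ are*

$$b_\gamma=\mu'P[g_\theta Lg]+\frac12\sum_{i,j}(\Sigma^{-1})_{ij}\big(\tau_{\theta_i\theta_j}-\mu'Pg_{\theta_i\theta_j}\big)-\frac{1+\gamma}2\operatorname{tr}(KM), \tag{2.2}$$

$$\chi=\frac1V\Big\{P\phi^3-4\mu'P[\phi g_\theta]\kappa+2\sum_{i,j}\kappa_i\kappa_j\big(\tau_{\theta_i\theta_j}-\mu'Pg_{\theta_i\theta_j}\big)\Big\}. \tag{2.3}$$

**Remark 2.1.** The expansion behind the lemma, and the bias formula (2.2), are those of Newey and Smith (2004). The condition $MP[gk_2']=0$ says that the components of $k_2$ are scores of the model. Part (ii) is therefore the semiparametric form of a familiar property of maximum likelihood in curved families; see Efron (1975).

## 3. Second-Order Robust Estimation Theory

**Assumption 3.1.** *The radius is $\epsilon=rn^{-\alpha}$, with $r>0$ and $2/5<\alpha<1$.*

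Put
$$\eta=\frac1n+4\epsilon^2,\qquad a=\epsilon^2+\frac1{2n}.$$
In this notation the first-order bound is $\eta V$.

**Definition 3.1.** *A **smooth recentering** of $\hat\tau_\gamma$ is an estimator $\hat\tau_\gamma+A_n(P_n)$, where $A_n=A_1/n+\epsilon^2A_2$ for smooth functionals $A_1,A_2$.*

Let $\hat b_\gamma$ and $\hat\chi_\gamma$ be (2.2) and (2.3) evaluated at $(P_n,\hat\theta_\gamma)$. The recentering of main interest is

$$\tilde\tau_\gamma=\hat\tau_\gamma-\hat b_\gamma/n-a\hat\chi_\gamma,$$

and $\tilde\tau_{-1}$ is the estimator (1.3). All these estimators are clipped to a fixed compact interval whose interior contains $\tau(\Theta)$. When undefined, they are set to a fixed point of that interval.

Three more quantities enter the bound. Define $\Xi_\gamma(P)$ by

$$\operatorname{Var}_P(\hat\tau_\gamma-\hat b_\gamma/n)=V/n+\Xi_\gamma/n^2+o(n^{-2}).$$

By Lemmas A.1 and A.2, it exists and is the restriction of a smooth functional. Let $\chi_1=P[\dot\chi\phi]$, where $\dot\chi$ is the influence function of any smooth functional that equals $\chi$ on the model. The choice does not matter, by Lemma A.3. Finally, let $Z=P\dot V^2/V-4\chi_1$. The bound is

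$$R_n^*(P)=\eta V+\frac{\Xi_{-1}}{n^2}+\Big(\frac1{4n^2}+\frac{\epsilon^2}n+\frac{4\epsilon^4}3\Big)Z+\frac{\epsilon^4}3\,(V-4\chi^2). \tag{3.1}$$

Our main result follows. In it, an estimator is any measurable function of the untrimmed sample, and it may depend on $P_0$, $\delta$ and $\epsilon$.

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 3.1 hold, and let $\delta>0$ be small enough.*

**(i):** *For every sequence of estimators $S_n$,*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal N_\delta}n^2\{R_n(S_n,P)-R_n^*(P)\}\ge0. \tag{3.2}$$

**(ii):** *The recentered EL estimator satisfies*
$$\lim_{n\to\infty}\ \sup_{P\in\mathcal N_\delta}n^2\,|R_n(\tilde\tau_{-1},P)-R_n^*(P)|=0.$$

**(iii):** *There are priors $\Pi_n$ on pairs $(P,Q)$ with $P\in\mathcal N_\delta$ and $H(Q,P)=\epsilon$ such that, for every $S_n$, the left side of (3.2) is at least*
$$\liminf_{n\to\infty}\ n^2\iint(S_n-\tilde\tau_{-1})^2\,dQ^{\otimes n}\,d\Pi_n.$$

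**Remark 3.1.** Take $\alpha=1/2$, as in KOE. The theorem and the continuity of the coefficients in (3.1) give

$$\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ \inf_{S_n}\ \sup_{P\in\mathcal N_\delta}n\{nR_n(S_n,P)-(1+4r^2)V(P)\}=\Xi_{-1}+\Big(\frac14+r^2+\frac{4r^4}3\Big)Z+\frac{r^4}3(V-4\chi^2), \tag{3.3}$$

with the right side evaluated at $P_0$. The same holds with $\limsup$. The supremum over $\mathcal N_\delta$ plays its usual role of excluding superefficiency at a point. The estimator that attains (3.3) involves neither $\theta_0$ nor $\delta$. By part (iii), any other estimator pays for its whole squared distance from this one.

**Remark 3.2.** The idea of the lower bound is as follows. Each law $Q$ in a finite-dimensional family is placed at distance $\epsilon$ from two ideal laws, with parameter values on either side of $T_{-1}(Q)$. This is the two-point device of robust statistics; see Huber (1964) and Donoho and Liu (1988). Moving $Q$ by a suitable amount of order $\eta$ makes it least favorable for both ideal laws, up to $o(n^{-2})$.

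A smooth prior of width $h$ on the family would ordinarily produce shrinkage of order $1/(nh)$. We choose the relative weights of the two ideal laws so that this shrinkage cancels. There is room to do so when $1/(nh)$ is small relative to $\epsilon$, and then $\tilde\tau_{-1}$ is the posterior mean up to $o(1/n)$. Bayesian proofs of higher-order efficiency go back to Ghosh and Subramanyam (1974), and our integration by parts is the one behind the van Trees inequality (Gill and Levit (1995)). The cancellation appears to be new.

The next theorem measures the loss of the other Cressie–Read estimators. Let $D(P)=\operatorname{tr}[(KM)^2]$, which is positive unless $MKM=0$.

**Theorem 3.2.** *Suppose that Assumptions 2.1 and 3.1 hold. Fix $\gamma$, and let $\delta>0$ be small enough.*

**(i):** *For every smooth recentering $S_n$ of $\hat\tau_\gamma$,*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal N_\delta}n^2\{R_n(S_n,P)-R_n^*(P)\}\ge\frac{(1+\gamma)^2}2D(P_0).$$

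**(ii):** *Uniformly in $P\in\mathcal N_\delta$,*
$$R_n(\tilde\tau_\gamma,P)=R_n^*(P)+\frac{(1+\gamma)^2}{2n^2}D(P)+o(n^{-2}).$$

**(iii):** *Without recentering, uniformly in $P\in\mathcal N_\delta$,*
$$R_n(\hat\tau_\gamma,P)=R_n^*(P)+4\sigma\epsilon\,|b_\gamma/n+a\chi|+O(\eta^2).$$

**Remark 3.3.** The recentered MHDE loses $D/(8n^2)$ at every radius allowed by Assumption 3.1. The proof shows that this is exactly its loss in higher-order variance at the model. The sign of that loss is known from Newey and Smith (2004), and its parametric counterpart from Rao (1961) and Lindsay (1994). The theorem adds that the MHDE recovers none of it on the neighborhood.

**Remark 3.4.** The extra term in (iii) arises because perturbations that raise the estimate and perturbations that lower it do unequal harm. A term of the same kind appears in Ruckdeschel (2010a). It is the absolute value of an affine function of $\gamma$, so without recentering the ranking of EL and the MHDE can go either way. Ordinary bias correction does not remove it when $\chi\ne0$.

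**Remark 3.5.** Omitting $\epsilon^2\hat\chi$ from (1.3) changes the maximum MSE by $O(\epsilon^3)$. For $2/3<\alpha<1$, the bound is therefore also attained by $\hat\tau_{-1}-(\hat b_{-1}+\hat\chi_{-1}/2)/n$, which does not use the radius.

The last theorem shows that the restriction $\alpha<1$ cannot be removed.

**Theorem 3.3.** *Suppose that Assumption 2.1 holds and that $0\le\epsilon=O(1/n)$. Then*
$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \inf_{S_n}\ \sup_{P\in\mathcal N_\delta}n^2\{R_n(S_n,P)-\eta V(P)\}=-\infty.$$

In particular, the left side of (3.3) equals $-\infty$ at $r=0$, although it has a finite limit as $r\downarrow0$. The other restriction, $\alpha>2/5$, makes terms of order $\epsilon^5$ negligible. We make no claim for larger neighborhoods.

## 4. Example

The leading constants can be computed analytically in the design of Hall and Horowitz (1996), which KOE use for their simulations. Let $x=(x_1,x_2)'\sim N(0,0.16I_2)$, $\tau(\theta)=\theta$, $\theta_0=3$, and

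$$g(x,\theta)=\big(e^{-0.72-\theta(x_1+x_2)+3x_2}-1\big)(1,x_2)'.$$

Assumption 2.1 holds on a compact interval around $3$, with $U=e^{|x_1|+|x_2|}$ and $\log m_n=(\log n)^{2/3}$.

The residual $y=e^{-0.72-3x_1}-1$ is independent of $x_2$. With $\varpi=e^{1.44}$, its moments are $P_0y^2=\varpi-1$ and $P_0y^3=(\varpi-1)^2(\varpi+2)$. One finds

$$G=(0.48,-0.16)',\qquad \phi=-\frac{y\,(0.48-x_2)}{0.3904},\qquad g'Mg=\frac{y^2(5+15x_2)^2}{61(\varpi-1)}.$$

Normal moments then give, to two decimals,

$$V=8.25,\qquad \operatorname{tr}(KM)=-4.44,\qquad b_{-1}=7.98,\qquad \chi=-12.90.$$

Since $M$ has rank one, $D=\{\operatorname{tr}(KM)\}^2=19.73$. Thus no smooth recentering of the MHDE attains the bound in this design. For $\epsilon=r/\sqrt n$, Theorem 3.2(iii) reads, with rounded coefficients,

$$nR_n(\hat\tau_\gamma,P_0)=8.25\,(1+4r^2)+\frac{11.49\,r}{\sqrt n}\,\big|1.53+2.22(1+\gamma)-12.90\,r^2\big|+O(n^{-1}).$$

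For the MHDE at $r=1$ this is about $41.2+118/\sqrt n$. Recentering removes the second term. Replacing the recentered MHDE by recentered EL saves a further $2.47/n$, so most of the gain in this design comes from the recentering. These are asymptotic coefficients, and we have not assessed their accuracy at particular sample sizes.

## 5. Conclusion

Under Assumptions 2.1 and 3.1, the maximum MSE over Hellinger neighborhoods has a sharp local lower bound through order $n^{-2}$, valid for all estimators. Recentered EL attains it, and the recentered MHDE does so only where $MKM=0$. By this criterion there is no trade-off between robustness and higher-order efficiency.

The comparison concerns trimmed estimators and shrinking neighborhoods. It does not bear on the resistance of untrimmed estimators to outliers (Lindsay (1994)), or on their behavior under fixed misspecification (Schennach (2007)). Other loss functions and other neighborhood systems remain to be studied.

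# APPENDIX

**Notation.** $C$ is a generic constant and $\delta$ is small. A set of laws is *moment bounded* if $\sup QU^k<\infty$ for each $k$. Order terms are uniform over $P\in\mathcal N_\delta$ and over $Q$ in such a set. "With high probability" means with probability $1-O(n^{-k})$ for every $k$. Since our estimators are bounded, the complementary events do not affect the expansions. Put

$$e=\phi/\sigma,\qquad \nu=(\dot V-\chi\phi)/V,\qquad (\ddot Af)(x)=\int\ddot A(x,y)f(y)\,dP(y).$$

The functions $1,e,\nu$ are orthogonal in $L^2(P)$, and $Z=\chi^2+VP\nu^2-4\chi_1$.

## A.1 Proofs of Main Results

### A.1.1. Proof of Lemma 2.1.

Of the auxiliary lemmas, this proof uses only Lemma A.1. Note that $MG=0$, $M\Omega M=M$, $L\Omega M=0$ and $L\Omega L'=\Sigma^{-1}$.

At $Q=P$, the root of (2.1) is $(\theta(P),0)$. Put $\Delta=Q-P$. To first order in $\Delta$, the root moves by $(d,l)=(-L\Delta g,-M\Delta g)$. Since $w_\gamma(v)=1+v+\frac{1-\gamma}2v^2+O(v^3)$, the equations through second order are

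$$\Delta g+G(\theta-\theta(P))+\Omega\lambda+r_1=0,\qquad G'\lambda+r_2=0,$$

where

$$r_1=(\Delta g_\theta)d+\tfrac12Pg_{\theta\theta}[d,d]+P[(g_\theta d)g'+g(g_\theta d)']\,l+\Delta[gg']\,l+\tfrac{1-\gamma}2P[g(l'g)^2],$$

$$r_2=(Pg_{\theta\theta}[d,\cdot])'l+(\Delta g_\theta)'l+P[(g_\theta'l)(l'g)].$$

To this order, $\theta-\theta(P)=d-Lr_1+\Sigma^{-1}r_2$. The quadratic term of $T_\gamma$ is therefore $-\mu'r_1+\kappa'r_2+\frac12d'\tau_{\theta\theta}d$. With $Y=\phi g+g_\theta\kappa$, it equals

$$\Big\{-\mu'(\Delta g_\theta)d+\tfrac12d'\tau_{\theta\theta}d-\tfrac12\mu'Pg_{\theta\theta}[d,d]+l'C_0d\Big\}+l'\Delta\big[Y-P[Yg']Mg\big]-\frac{1+\gamma}2\,l'Kl, \tag{A.1}$$

where the matrix $C_0$ depends on neither $\Delta$ nor $\gamma$. This proves the first three claims of (i). By (A.7),

$$\dot V=\phi^2-V+2\ddot T_\gamma\phi. \tag{A.2}$$

Since $MP[g\phi]=0$, this does not depend on $\gamma$.

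For (ii), let $k_2$ stack $Lg$ and the centered version of $Y-P[Yg']Mg$. The matrix identities above give $MP[gk_2']=0$. When $\gamma=-1$, every term of (A.1) has a component of $\Delta k_2$ as a factor. The other factors define $k_1$.

For (2.2), put $\Delta=\delta_x-P$ in (A.1) and integrate over $x$. The means of $dd'$, $ld'$ and $ll'$ are $\Sigma^{-1}$, $0$ and $M$, and the middle term has mean zero. For (2.3), put $\Delta=\phi P$, so that $d=\kappa$ and $l=0$. By (A.2), $V\chi$ is $P\phi^3$ plus four times the resulting value of (A.1). ∎

### A.1.2. Proof of Theorem 3.1.

Part (ii) follows from Lemma A.5(ii) and (iii). Part (i) follows from (iii), which we now prove.

Take $\Pi_n$ from Lemma A.6. Let $\mathbb E$ and $\|\cdot\|_\Pi$ denote expectation and $L^2$ norm when $(P,Q)\sim\Pi_n$ and the sample is drawn from $Q^{\otimes n}$. Lemmas A.5 and A.6(i) give, for each $\gamma$,

$$\|\tilde\tau_\gamma-\psi(P)\|_\Pi^2=\mathbb E\big[R_n^*(P)+n^{-2}(\Xi_\gamma-\Xi_{-1})(P)\big]+o(n^{-2}). \tag{A.3}$$

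Put $d_n=n\|S_n-\tilde\tau_{-1}\|_\Pi$. If $d_n=\infty$, the supremum in (3.2) is infinite. Otherwise, expand the square and condition the cross term on the sample. Lemma A.6(ii) and the Cauchy–Schwarz inequality yield

$$n^2\|S_n-\psi(P)\|_\Pi^2=n^2\|\tilde\tau_{-1}-\psi(P)\|_\Pi^2+d_n^2+o(1)\,d_n. \tag{A.4}$$

A supremum is at least an average. Hence (A.4), and (A.3) with $\gamma=-1$, imply

$$\sup_{P\in\mathcal N_\delta}n^2\{R_n(S_n,P)-R_n^*(P)\}\ge d_n^2-o(1)\,d_n-o(1).$$

The lower limit of the right side is $\liminf d_n^2$. ∎

### A.1.3. Proof of Theorem 3.2.

*Proof of (i).* Condition on the index $u$ of Lemma A.6, so that the sample comes from $Q_u$, with $H(Q_u,P_u)=O(\eta)$. Expand at $P_u$, using Lemmas A.1 and 2.1(i). In $L^2$,

$$S_n-\tilde\tau_{-1}=\big(A_n+b_{-1}/n+a\chi\big)(P_u)-\frac{1+\gamma}2\,l'Kl+O(n^{-3/2}+\eta n^{-1/2}), \tag{A.5}$$

where $l=-MP_ng$, and $K,M,g$ are evaluated at $P_u$. The remainder is $o(1/n)$.

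Now $\sqrt n\,\eta\to0$ and $u\to0$ uniformly. Thus $\sqrt n\,l$ converges in law to $N(0,M(P_0))$ and has bounded moments of every order. It follows that the mean and variance of $n\,l'Kl$ tend to $\operatorname{tr}(KM)$ and $2D$, evaluated at $P_0$, uniformly in $u$. Since $\|S_n-\tilde\tau_{-1}\|_\Pi^2$ is at least the mean of the conditional variance given $u$, Theorem 3.1(iii) proves the claim.

*Proof of (ii).* For $S_n=\tilde\tau_\gamma$, the first term of (A.5) is $(1+\gamma)\operatorname{tr}(KM)/(2n)$. Therefore $d_n^2\to(1+\gamma)^2D(P_0)/2$. Combining (A.3) and (A.4), and using continuity of $\Xi_\gamma$, gives

$$\Xi_\gamma(P_0)-\Xi_{-1}(P_0)=(1+\gamma)^2D(P_0)/2.$$

Any $P\in\mathcal N_\delta$ can take the place of $P_0$ in this argument, so the identity holds throughout $\mathcal N_\delta$. Now apply Lemma A.5(ii) and (iii).

*Proof of (iii).* Apply Lemma A.5(ii) with $A_n=0$, and note that $R_n^*=\eta V+O(\eta^2)$. ∎

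### A.1.4. Proof of Theorem 3.3.

By Lemmas A.1 and A.2, uniformly over the neighborhoods, $\hat\tau_{-1}-\psi(P)$ has mean $O(1/n)$ and second moment $V/n+O(n^{-2})$. For $k>0$, let

$$S_n=\hat\tau_{-1}-(k/n)\{\hat\tau_{-1}-\psi(P_0)\}.$$

With $d_P=\psi(P)-\psi(P_0)$, we have $S_n-\psi(P)=(1-k/n)\{\hat\tau_{-1}-\psi(P)\}-kd_P/n$. Hence

$$n^2\{R_n(S_n,P)-\eta V\}\le C-2kV+Ck|d_P|+k^2d_P^2+o(1),$$

where $C$ does not depend on $k$ or on small $\delta$. Let $n\to\infty$, then $\delta\to0$, then $k\to\infty$. ∎

## A.2 Auxiliary Lemmas

Assumption 2.1 is in force throughout.

**Lemma A.1.** *Let $A$ be a smooth functional, and let $Q$ range over a moment bounded set with $H(Q,P_0)$ small.*

**(i):** *There is a vector $f_Q(x)$, tame as a function of finitely many smooth functionals of $Q$, with $Qf_Q=0$ and the following property. If $z=Q'f_Q$ is small and a sufficiently high moment of $U$ under $Q'$ is bounded, then*

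$$A(Q')=A(Q)+\mathsf p_1(z)+\mathsf p_2(z)+\mathsf p_3(z)+O(|z|^4), \tag{A.6}$$

$$\dot A_{Q'}(x)=\dot A_Q(x)-Q'\dot A_Q+\int\ddot A_Q(x,y)\,dQ'(y)+O(U(x)^C|z|^2). \tag{A.7}$$

*Here $\mathsf p_j$ is a homogeneous polynomial of degree $j$ whose coefficients are smooth functionals of $Q$. The kernels are given by $\mathsf p_1(z)=Q'\dot A_Q$ and $\mathsf p_2(z)=\frac12\iint\ddot A_Q\,dQ'dQ'$. Moreover, $|z|=O(H(Q,Q'))$.*

**(ii):** *Let $P_n$ be the empirical measure of a sample from $Q$, and let $\hat A$ be a bounded statistic equal to $A(P_n)$ with high probability. Then*

$$\mathbb E_Q\hat A=A(Q)+\frac1{2n}\int\ddot A_Q(x,x)\,dQ+O(n^{-2}).$$

*For two such statistics there is a smooth functional $W$ with*

$$\operatorname{Cov}_Q(\hat A_1,\hat A_2)=Q[\dot A_{1,Q}\dot A_{2,Q}]/n+W(Q)/n^2+O(n^{-5/2}).$$

**Proof of (i).** Let $f_Q$ collect the derivatives of $\Psi$ of orders $0$ to $3$ at $\beta(Q)$, centered under $Q$. The last claim follows from

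$$|(Q'-Q)f|\le H(Q,Q')\{2(Q+Q')|f|^2\}^{1/2}.$$

On a fixed small ball around $\beta_0$, the Jacobians of $Q\Psi$ and $Q'\Psi$ stay close to the nonsingular matrix in Definition 2.1. Each system therefore has exactly one root there, and the two roots differ by $O(|z|)$. Replacing $Q'\Psi(\cdot,\beta)$ by its cubic Taylor polynomial at $\beta(Q)$ moves the root by $O(|z|^4)$. The derivatives that define this polynomial are those for $Q$, plus $z$. The implicit function theorem now gives (A.6).

The function $\dot A_{Q'}(x)$ is a coordinate of $-(Q'\Psi_\beta)^{-1}\Psi(x,\beta(Q'))$. It thus has an expansion linear in $z$, with the remainder stated in (A.7). To identify the linear term, apply (A.6) to $(1-s)\{(1-t)Q+tQ'\}+s\delta_x$ and read off the coefficient of $st$.

**Proof of (ii).** By Rosenthal's inequality, $z=P_nf_Q$ is $O(n^{-1/2})$ in every $L^k$, and (A.6) applies with high probability. A product of $j$ coordinates of $z$ has mean $0$, $c/n$, $c/n^2$ and $c/n^2+O(n^{-3})$ for $j=1,2,3,4$, respectively. In each case $c$ is a smooth functional. Insert these means into (A.6) and into the product of two such expansions. ∎

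**Lemma A.2.** *Let $P\in\mathcal N_\delta$ and $\epsilon=O(n^{-2/5})$.*

**(i):** *If $Q$ is any law with $H(Q,P)\le\epsilon$, the law $Q^\circ$ of a trimmed observation lies in a fixed moment bounded set, and $H(Q^\circ,P)\le\epsilon+n^{-3}$ for large $n$. If $dQ/dP_0\le CU^C$, trimming leaves the sample unchanged with high probability.*

**(ii):** *For a sample from a moment bounded $Q$ with $H(Q,P)=O(n^{-2/5})$, with high probability $\hat\theta_\gamma$ exists and is the $\theta$-component of the root of (2.1) at $P_n$.*

**Proof of (i).** Trimming cannot increase Hellinger distance, and $H(P^\circ,P)=O(n^{-k})$ for all $k$. Also $Q^\circ U^k\le2P^\circ U^k+2m_n^k\epsilon^2$, which is bounded. The last claim follows from Assumption 2.1(v) and the Cauchy–Schwarz inequality.

**Proof of (ii).** Write $\bar g(\theta)=P_ng(\cdot,\theta)$, and let $\mathcal L(\theta)$ be the inner supremum that defines $\hat\theta_\gamma$. The following hold with high probability, by moment inequalities and a finite net in $\Theta$:

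- $\max_{i,\theta}|g(x_i,\theta)|\le n^{1/10}$ and $|\bar g(\theta(P))|\le Cn^{-2/5}$;
- $\bar g$ and $P_n[gg']$ are uniformly within $C\delta$ of their $P_0$-means.

For $|\lambda|\le n^{-1/5}$, the Hessian of the inner objective then lies between $-2P_n[gg']$ and $-\frac12P_n[gg']$.

The set $\mathcal O=\{\theta:|\bar g(\theta)|<n^{-1/4}\}$ contains $\theta(P)$. By identification, it lies in a neighborhood of $\theta_0$ that shrinks with $\delta$. On its closure, $P_n[gg']$ is uniformly positive definite. There the concave inner problem has a smooth interior maximizer $\lambda(\theta)=O(|\bar g(\theta)|)$, and $\mathcal L(\theta)\le C|\bar g(\theta)|^2$. In particular, $\mathcal L(\theta(P))=O(n^{-4/5})$.

Outside $\mathcal O$, the choice $\lambda=-n^{-1/3}\bar g/|\bar g|$ gives $\mathcal L(\theta)\ge n^{-7/12}-Cn^{-2/3}$. So the minimum is attained, and only in the open set $\mathcal O$. Every minimizer satisfies (2.1) with a small multiplier, and local uniqueness of the root completes the proof. ∎

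Fix a smooth, compactly supported function $\Lambda$ with $\Lambda(v)=v$ near zero and $e^{2\sup|\Lambda|}\le1+\delta$.

**Lemma A.3.** *For each integer $J\ge1$ there is a finite-dimensional family $\{P_u\}\subset\mathcal N_\delta$, equal to $P_0$ at $u=0$, such that $\log p_u=\log(dP_u/dP_0)$ is tame in $u$. Its score $s_u=\nabla_u\log p_u$ has the following properties, $P_0$-almost surely.*

**(i):** *The vector $k_2$ of Lemma 2.1(ii) at $P_0$ equals $Fs_0$ for some matrix $F$.*

**(ii):** *There is a smooth vector field $c(u)$ with $|c(u)'s_u-\phi_u|\le CU^C|u|^J$, where $\phi_u$ is $\phi$ at $P_u$.*

*In particular, through each $P\in\mathcal N_\delta$ there is a curve in $\mathcal P$ with score $\phi$. Hence $P[\dot A\phi]$ depends only on the restriction of a smooth functional $A$ to the model.*

**Proof.** Consider the span, in $L^2(P_0)$, of the components of $k_2$ and of the centered $\theta$-derivatives of $g$ at $\theta_0$ of orders $0,\dots,J$. Let $f$ be a basis, and let $d\bar P_v/dP_0\propto\exp\Lambda(v'f)$. Since $|\Lambda'(y)-1|\le C|y|^J$, the score of this family is

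$$\bar s_v=f-\bar P_vf+O(U^C|v|^J).$$

The map $\Phi(v,\theta)=\bar P_vg(\cdot,\theta)$ is smooth. Its $v$-derivative at $(0,\theta_0)$ is $P_0[gf']$, which has rank $m$ because $g$ lies in the span of $f$. So the zero set of $\Phi$ is locally a manifold. Take a chart $u\mapsto(v(u),\theta(u))$ and put $P_u=\bar P_{v(u)}$. The tangent vectors $(\dot v,\dot\theta)$ are the solutions of

$$P_u[g\,\bar s_{v(u)}']\,\dot v+G\dot\theta=0. \tag{A.8}$$

For each of them, $\dot v'\bar s_{v(u)}$ is a linear combination of the components of $s_u$.

A component of $k_2$ has the form $\dot v'f$ with $MP_0[gf']\dot v=0$. The kernel of $M$ is the range of $G$, so (A.8) holds at $u=0$ for some $\dot\theta$. This proves (i).

For (ii), a Taylor expansion of $g$ in $\theta$, followed by centering under $P_u$, gives $\phi_u=\dot v(u)'\bar s_{v(u)}+O(U^C|u|^J)$ with $\dot v(u)$ smooth. Since $P_u[g\phi_u]=-G\kappa$, the pair $(\dot v(u),\kappa)$ satisfies (A.8) up to $O(|u|^J)$. Orthogonal projection on the tangent space changes it by $O(|u|^J)$. Let $c(u)$ be the projection, expressed in the chart.

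For the last claim, use the curve $t\mapsto P_{tc(0)}$, with $P$ in place of $P_0$. ∎

**Lemma A.4.** *Let $dP^t=(1+te)^2dP/(1+t^2)$. Then*

$$T_\gamma(P^t)=\psi+2\sigma t+\chi t^2+c_3t^3+O(t^4),\qquad V_\gamma(P^t)=V+2\sigma\chi t+c_2t^2+O(|t|^3),$$

*where*

$$c_2=\chi^2+2\chi_1-VP\nu^2,\qquad c_3=\frac2{3\sigma}(\chi_1-V-VP\nu^2).$$

**Proof.** Along any smooth curve with root density $\xi$ and score $2e$ at $P$, (A.7) and (A.2) give, at $P$,

$$(\dot T_\gamma\,\xi)'=(2\ddot T_\gamma e-2\sigma+\phi e)\,\xi=(\dot V-V)\,\xi/\sigma,\qquad (V_\gamma^{1/2})'=\chi. \tag{A.9}$$

Put $t=\tan\vartheta$, so that $dP^t/dP=\xi_\vartheta^2$ with $\xi_\vartheta=\cos\vartheta+e\sin\vartheta$. Write $A(\vartheta)=A(P^t)$. The pair $\xi_\vartheta,\xi_\vartheta'$ is an orthonormal basis of the span of $1$ and $e$. Therefore

$$\dot A_{P^t}\,\xi_\vartheta=\tfrac12A'(\vartheta)\,\xi_\vartheta'+A_\vartheta^\perp,$$

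with $A_\vartheta^\perp$ orthogonal to that span. For $A=T_\gamma$, (A.9) gives $A^\perp_\vartheta=\vartheta\sigma\nu+O(\vartheta^2)$. For $A=V_\gamma$, we have $A^\perp_\vartheta=V\nu+O(\vartheta)$.

Extend $\chi$ by the smooth functional $Q[\dot V_{\gamma,Q}\dot T_{\gamma,Q}]/V_\gamma(Q)$. Taking inner products gives

$$V_\gamma(\vartheta)=\tfrac14T_\gamma'(\vartheta)^2+\vartheta^2VP\nu^2+O(|\vartheta|^3),$$

$$V_\gamma(\vartheta)\chi(\vartheta)=\tfrac14T_\gamma'(\vartheta)V_\gamma'(\vartheta)+\vartheta\sigma VP\nu^2+O(\vartheta^2).$$

At zero, $T_\gamma'=2\sigma$, $V_\gamma'=2\sigma\chi$ and $\chi'=2\chi_1/\sigma$. The linear terms of the first identity give $T_\gamma''=2\chi$. Those of the second give $V_\gamma''/2=c_2$. The quadratic terms of the first then give $T_\gamma'''/6=2(\chi_1-VP\nu^2)/(3\sigma)$. Finally, substitute $\vartheta=t-t^3/3+O(t^5)$. ∎

We next introduce coordinates on the Hellinger ball. Let $H(Q,P)\le\epsilon+n^{-3}$, and let $p,q$ be densities with respect to a dominating measure. In the $L^2$ space of that measure, write

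$$\sqrt q=\frac{(1+te)\sqrt p+\omega}{(1+t^2+\|\omega\|^2)^{1/2}},\qquad \omega\perp\sqrt p,\ e\sqrt p.$$

Since $1-H(Q,P)^2/2=(1+t^2+\|\omega\|^2)^{-1/2}$, the constraint reads $t^2+\|\omega\|^2\le\varrho^2$, where

$$\varrho^2=\{1-(\epsilon+n^{-3})^2/2\}^{-2}-1=\epsilon^2+\tfrac34\epsilon^4+O(\epsilon^6+\epsilon n^{-3}).$$

Define

$$\Gamma(Q,P)=(\varrho^2-t^2-\|\omega\|^2)+\|\omega-\tfrac14\eta\nu\sqrt p\|^2\ \ge0.$$

This quantity does not depend on $\gamma$.

**Lemma A.5.** *Suppose that Assumption 3.1 holds. Let $S_n$ be a smooth recentering of $\hat\tau_\gamma$, and put $I_n=A_n(P)+b_\gamma/n+a\chi$. There is $\mathcal E_n(P)=O(\eta^2)$ with the following properties.*

**(i):** *If $S_n$ is computed, without further trimming, from a sample from a moment bounded $Q$ with $H(Q,P)\le\epsilon+n^{-3}$, then*
$$\mathbb E_Q(S_n-\psi)^2=\eta V+4\sigma\epsilon\operatorname{sgn}(t)I_n+\mathcal E_n-(4V+o(1))\,\Gamma(Q,P)+o(n^{-2}),$$
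*where $\operatorname{sgn}(0)=1$.*

**(ii):** $R_n(S_n,P)=\eta V+4\sigma\epsilon|I_n|+\mathcal E_n+o(n^{-2})$.

**(iii):** *For $S_n=\tilde\tau_\gamma$, $I_n=0$ and $\eta V+\mathcal E_n=R_n^*+(\Xi_\gamma-\Xi_{-1})/n^2$.*

**Proof of (i).** Put $y=\varrho^2-t^2$, so that $\|\omega\|^2\le y\le2\Gamma+C\eta^2$. By Assumption 3.1, we can fix $\iota>0$ such that

$$n^\iota\eta/\epsilon\to0,\qquad n^\iota\eta^3/\epsilon=o(n^{-2}).$$

Call a term *negligible* if it is $O(n^\iota(\eta/\epsilon)(y+\eta^2))$. Such a term is $o(1)\Gamma+o(n^{-2})$. Note that $\eta/\epsilon\ge4\max(\epsilon,n^{-1/2})$.

In the first step, we expand the MSE at a given $Q$. By Lemmas A.1 and A.2, up to negligible terms,

$$\mathbb E_Q(S_n-\psi)^2=\{T_\gamma(Q)+B_n(Q)-\psi\}^2+V_\gamma(Q)/n+W_n(P). \tag{A.10}$$

Here $B_n(Q)=A_n(Q)+(2n)^{-1}\int\ddot T_{\gamma,Q}(x,x)\,dQ$. The term $W_n=W_1/n^2+\epsilon^2W_2/n$, with $W_1,W_2$ smooth functionals, collects the higher-order variance terms. We have used $W_n(Q)-W_n(P)=O(\epsilon\eta^2)$.

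In the second step, we compare $Q$ with $P^t$. Write $\langle f,\omega\rangle=\int f\sqrt p\,\omega$, and let $|f|\le CU^C$. Splitting at $|f|=n^\iota$ and using $\omega^2\le C\{q+(1+e^2)p\}$ gives

$$\int|f|\,\omega^2\le n^\iota\|\omega\|^2+O(n^{-3}).$$

If also $Pf=0$, squaring the formula for $\sqrt q$ yields

$$Qf=P^tf+2\langle f,\omega\rangle+2t\langle fe,\omega\rangle+O(n^\iota\|\omega\|^2+\eta^2),\qquad P^tf=2tP[fe]+O(t^2).$$

Apply (A.6) at $P$, once to $Q$ and once to $P^t$. For every smooth functional $A$, this gives

$$A(Q)=A(P^t)+2\langle\dot A,\omega\rangle+2t\langle\dot Ae+2\ddot Ae,\omega\rangle+O(n^\iota\|\omega\|^2+\eta^2).$$

For $A=T_\gamma$, the term $2\langle\dot A,\omega\rangle$ vanishes, and by (A.2) the next term is $2t\sigma\langle\nu,\omega\rangle$. For $A=V_\gamma$, the term $2\langle\dot A,\omega\rangle$ is $2V\langle\nu,\omega\rangle$. The difference $B_n(Q)-B_n(P^t)$ is $O(n^\iota\|\omega\|^2+\eta^2)$. Also $T_\gamma(P^t)+B_n(P^t)-\psi=2\sigma t+O(\eta)$. Hence, up to negligible terms,

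$$\mathbb E_Q(S_n-\psi)^2=\mathsf m(t)+2V(4t^2+1/n)\langle\nu,\omega\rangle, \tag{A.11}$$

where $\mathsf m(t)$ is the right side of (A.10) with $P^t$ in place of $Q$.

In the third step, we expand in $t$. Lemma A.4 gives

$$\mathsf m(t)=V/n+4Vt^2+4\sigma t\{B_n(P)+(t^2+\tfrac1{2n})\chi\}+\mathsf m_4(t^2)+O(\epsilon\eta^2),$$

where

$$\mathsf m_4(t^2)=\{\chi t^2+B_n(P)\}^2+4\sigma c_3t^4+8t^2P[\dot B_n\phi]+c_2t^2/n+W_n(P).$$

The odd term of $\mathsf m$ has derivative $O(\eta)$. Moreover $0\le\varrho-|t|\le y/\varrho$ and $\varrho-\epsilon=O(\epsilon^3)$. Replacing $t$ by $\operatorname{sgn}(t)\epsilon$ in that term therefore has a negligible effect. So does replacing $t^2$ by $\epsilon^2$ in $\mathsf m_4$ and in the last term of (A.11). Up to a negligible term, $4Vt^2=4V\epsilon^2+3V\epsilon^4-4Vy$. Finally, completing the square gives

$$-4Vy+2V\eta\langle\nu,\omega\rangle=-4V\Gamma+\tfrac14\eta^2VP\nu^2.$$

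This proves (i), with

$$\mathcal E_n=\mathsf m_4(\epsilon^2)+3V\epsilon^4+\tfrac14\eta^2VP\nu^2. \tag{A.12}$$

**Proof of (ii).** The upper bound follows from (i), Lemma A.2(i) and $\Gamma\ge0$.

For the lower bound, put $f=1+te+\eta\nu/4$. Choose $t$ with the sign of $I_n$ so that $Pf^2=(1-\epsilon^2/2)^{-2}$, which is possible because $\eta=o(\epsilon)$. Let $dQ=f^2dP/Pf^2$. Since $P|f|\ge1$, we have $H(Q,P)\le\epsilon$. By Markov's inequality, $|f|-f$ is $O(n^{-k})$ in $L^2(P)$ for every $k$. Hence $\Gamma(Q,P)=O(n^{-3})$. Trimming can be ignored by Lemma A.2(i), and (i) gives the claim.

**Proof of (iii).** Here $B_n=-a\chi$ on the model. Thus $I_n=0$, and $P[\dot B_n\phi]=-a\chi_1$ by Lemma A.3. Lemma A.1(ii) gives $W_n=\Xi_\gamma/n^2-2a\chi_1/n$. Substitute these values, and those of $c_2$ and $c_3$, into (A.12). The coefficients are

$$\begin{aligned}
n^{-2}:&\quad \tfrac14\chi^2+\Xi_\gamma-\chi_1+\tfrac14VP\nu^2=\Xi_\gamma+\tfrac14Z,\\
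\epsilon^2/n:&\quad c_2-6\chi_1+2VP\nu^2=Z,\\
\epsilon^4:&\quad 4\sigma c_3-8\chi_1+3V+4VP\nu^2=\tfrac43Z+\tfrac13(V-4\chi^2).
\end{aligned}$$

Comparison with (3.1) completes the proof. ∎

**Lemma A.6.** *Suppose that Assumption 3.1 holds. There are priors $\Pi_n$ on pairs $(P,Q)$ with the following properties for large $n$.*

**(i):** *Almost surely, $P\in\mathcal N_\delta$, $H(Q,P)=\epsilon$ and $dQ/dP_0\le C$. Uniformly over these pairs, $H(P,P_0)\to0$ and $\Gamma(Q,P)=o(n^{-2})$.*

**(ii):** $\big\|\tilde\tau_{-1}-\mathbb E[\psi(P)\mid x_1,\dots,x_n]\big\|_\Pi=o(1/n)$.

**Proof.** Let $h=n^{-(1-\alpha)/3}$. Then $h\to0$, $\epsilon=o(h)$, $n^{-1/2}=o(h)$ and $n\epsilon=rh^{-3}$. Take the family of Lemma A.3 with $J$ so large that $h^J\le n^{-3}$. For $|u|\le h$, define $Q_u$ by

$$q_u=dQ_u/dP_0\ \propto\ p_u\exp\Lambda(a\nu_u),$$

where a subscript $u$ denotes evaluation at $P_u$. These densities are uniformly bounded, so trimming can be ignored. Also $H(Q_u,P_u)=O(\eta)$, and the score $\tilde s_u=\nabla_u\log q_u$ equals $s_u+O(\eta U^C)$.

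In the first step, we find two ideal laws for which $Q_u$ is least favorable. Let $u(t)$ solve $u'(t)=2c(u(t))/\sigma_{u(t)}$ with $u(0)=u$, for $|t|\le2\epsilon$. Then $|u(t)|\le2h$. In $L^2(P_0)$, put

$$\xi_t=p_{u(t)}^{1/2},\qquad E_t=e_{u(t)}\xi_t,\qquad N_t=\nu_{u(t)}\xi_t.$$

These three vectors are orthogonal, and they have bounded derivatives in $t$. By Lemma A.3(ii), the score of the curve is $2e_{u(t)}+O(h^JU^C)$. Hence (A.9) gives

$$\xi_t'=E_t+O(h^J),\qquad E_t'=N_t-\xi_t+O(h^J).$$

We have $q_u^{1/2}=\xi_0+\frac a2N_0+O(\eta^2)$. Expanding $\xi_0$ and $N_0$ around time $t$ yields

$$q_u^{1/2}=\Big(1-\frac{t^2}2\Big)\xi_t-tE_t+\frac{t^2+a}2N_t+O(\epsilon\eta). \tag{A.13}$$

In particular, $H(Q_u,P_{u(t)})=|t|+O(\eta)$. Let $t_+$ and $t_-$ be the positive and negative times nearest to zero at which this distance equals $\epsilon$. They exist by continuity, are measurable in $u$, and satisfy $t_\pm=\pm\epsilon+O(\eta)$. Put $P_u^\pm=P_{u(t_\pm)}$.

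Since $(\epsilon^2+a)/2=\eta/4$, (A.13) shows that the coordinate $\omega$ of $Q_u$ relative to $P_u^\pm$ is $\frac14\eta N_{t_\pm}+O(\epsilon\eta)$. Therefore

$$\Gamma(Q_u,P_u^\pm)=O(\epsilon^2\eta^2+n^{-3})=o(n^{-2}),\qquad \psi(P_u^\pm)=\psi(P_u)\pm2\sigma\epsilon+O(\eta). \tag{A.14}$$

Thus (i) holds for every prior carried by the pairs $(P_u^\pm,Q_u)$.

In the second step, we express the estimator through the score. Draw the sample from $Q_u$ and put $\Delta=P_n-Q_u$. Apply Lemma A.1 at $Q_u$. In $L^2$,

$$\tilde\tau_{-1}=\psi_n(u)+\Delta\dot T_{-1,Q_u}+\frac12\iint\ddot T_{-1,Q_u}\,d\Delta\,d\Delta+O(n^{-3/2}+\eta n^{-1/2}),$$

where $\psi_n(u)=\psi(P_u)+O(\eta)$ is nonrandom.

By Lemma A.3(ii), $\dot T_{-1,Q_u}=c(u)'\tilde s_u+O(\eta U^C)$. The linear term is therefore $c(u)'P_n\tilde s_u+O(\eta n^{-1/2})$. In the quadratic term, replacing the kernel at $Q_u$ by the kernel at $P_0$ costs $O(h/n)$. By Lemmas 2.1(ii) and A.3(i), the result is $(\Delta k_1)'F\Delta s_0$. Replacing $\Delta s_0$ by $\Delta\tilde s_u=P_n\tilde s_u$ costs another $O(h/n)$. Hence, in $L^2$ and uniformly in $u$,

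$$\tilde\tau_{-1}=\psi_n(u)+\hat c(u)'P_n\tilde s_u+o(1/n),\qquad \hat c(u)=c(u)+F'(P_nk_1-Q_uk_1). \tag{A.15}$$

The divergence $\operatorname{div}\hat c(u)$ with respect to $u$ is bounded and does not depend on the sample.

In the third step, we integrate by parts. Give $u$ the density $\pi(u)\propto\exp\{-1/(1-|u/h|^2)\}$ on $|u|<h$. Put

$$\ell=\nabla\log\pi,\qquad \bar\ell=\ell\,\mathbb I\{|\ell|\le h^{-2}\}.$$

The law of $h\ell(u)$ does not depend on $h$ and has all moments. Thus $\|\ell\|_\Pi=O(1/h)$ and $\|\ell-\bar\ell\|_\Pi\to0$.

The vector field $\hat c(u)\pi(u)\prod_iq_u(x_i)$ is smooth and compactly supported in $u$, so its divergence integrates to zero. Writing $\mathbf x$ for the sample, this says that

$$\mathbb E[\hat c'P_n\tilde s_u\mid\mathbf x]=-\frac1n\,\mathbb E[\operatorname{div}\hat c+\hat c'\ell\mid\mathbf x].$$

Moreover, $\|\hat c'\ell-c'\bar\ell\|_\Pi=O(n^{-1/2}/h)+o(1)\to0$. Taking conditional expectations in (A.15) therefore gives

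$$\big\|\tilde\tau_{-1}-\mathbb E[\psi_n^*(u)\mid\mathbf x]\big\|_\Pi=o(1/n),\qquad \psi_n^*=\psi_n-\frac1n(\operatorname{div}\hat c+c'\bar\ell). \tag{A.16}$$

Finally, we choose the weights of the two ideal laws. The function $\psi_n^*$ depends only on $u$, and

$$\psi_n^*(u)-\psi(P_u)=O(\eta+h^{-2}/n)=o(\epsilon).$$

By (A.14), $\psi_n^*(u)$ lies strictly between $\psi(P_u^-)$ and $\psi(P_u^+)$ for large $n$. Define $\Pi_n$ by drawing $u$ from $\pi$, setting $Q=Q_u$, and taking $P=P_u^+$ or $P_u^-$ with the probabilities that make $\mathbb E[\psi(P)\mid u]=\psi_n^*(u)$. Given $u$, the sample is independent of this choice. Hence $\mathbb E[\psi(P)\mid\mathbf x]=\mathbb E[\psi_n^*(u)\mid\mathbf x]$, and (A.16) proves (ii). ∎
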